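# Exact Hypothesis Tests for the Regression Function of Binary Classification under Minimal Assumptions on the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two rank tests for the regression function of binary classification and characterize when consistent testing is possible. The inputs may be dependent and nonstationary, and both tests have an exact type I error probability for every input sequence and sample size. The first test does not use the law of the inputs. It is exponentially consistent for every input process for which any valid test is, and we describe these processes by a collision condition. The second test uses the input law. For every process it is strongly consistent on an explicit event, which no valid test can enlarge. In particular, all errors of a candidate can be detected if and only if the inputs are recurrent in the sense of Poincaré. No test attains this second guarantee without information on the input law. Neither test needs a consistent point estimator.

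## I. Introduction

Validating a model of binary responses is a basic task in pattern recognition [1] and in the identification of quantized systems. The inputs of such systems are often designed, periodic or drifting. In this paper we ask what must be assumed about them to detect a false model while controlling the type I error exactly.

Let $(\mathbb X,\mathcal X)$ be the input space and $\mathbb Y=\{-1,1\}$. We observe $\{(X_i,Y_i)\}_{i=1}^n$, where $X=(X_i)_{i\ge1}$ is an arbitrary stochastic process. Throughout we assume:

- **A1** The $\sigma$-field $\mathcal X$ is generated by a countable algebra $\mathcal B$ that separates points.
- **A2** Given $X$, the outputs are independent and $\mathbb E[Y_i\mid X]=f_*(X_i)$ for a measurable $f_*:\mathbb X\to[-1,1]$.

A1 holds for the Borel sets of any separable metric space. A2 holds for every i.i.d. sample. It does not restrict the law of $X$, but it excludes feedback from the outputs. Given a measurable candidate $f:\mathbb X\to[-1,1]$, we test whether $\Delta\doteq f_*-f$ vanishes at the inputs.

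Tamás and Csáji [2, Theorems 3 and 4] built two tests for this problem in the resampling framework of [3]. For i.i.d. samples their tests have an exact type I error probability, and they accept a false candidate only finitely many times. The second property is proved under the assumption that an underlying estimator is strongly consistent in the empirical $L_2$ norm (Conditions B1 and C1 there).

Later work removed this assumption for nearest neighbor statistics, for i.i.d. inputs in $\mathbb R^d$ without distance ties. Tamás and Csáji [4] obtained strong consistency and exponential bounds, and Chatterjee *et al.* [5] gave a consistent resampling test for general outputs. Asymptotic specification tests are known for particular nonstationary regressors [6], [7].

For prediction, Hanneke [8] initiated the search for necessary and sufficient conditions on the input process. Universal online learning is possible exactly when the inputs visit $o(n)$ cells of every countable partition [8]–[10]; see [11] for contextual bandits. We are not aware of such a characterization for testing.

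Our main contribution is to replace the i.i.d. and estimator assumptions of [2] by necessary and sufficient conditions, using new ranking functions. Theorem 2 gives one distribution-free test that is exponentially consistent whenever this is possible. It covers all stationary inputs, and also processes for which estimation and online learning are impossible. Theorem 3 determines, for every input process, the event on which strong consistency can be guaranteed. Theorem 4 shows that its use of the input law is unavoidable.

## II. Input Processes

Let $N_n(A)\doteq\sum_{i\le n}\mathbb I(X_i\in A)$ for $n\le\infty$, and let
$$\mu(A)\doteq\sum_{i\ge1}2^{-i}\,\mathbb P(X_i\in A).$$
A $\mu$-null set is almost surely (a.s.) never visited. All sets below are measurable. We use the standard fact that every $A\in\mathcal X$ can be approximated by $B\in\mathcal B$ with $\mu(A\triangle B)$ arbitrarily small.

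### A. Collisions

For a countable family $\mathcal A=\{A_k\}$ of disjoint sets, called cells, let
$$K_n(\mathcal A)\doteq\sum_k\big(N_n(A_k)-1\big)_+ .$$
This counts the inputs that fall into an already visited cell.

**Definition 1.** The process $X$ satisfies the *collision condition* if for every $\varepsilon>0$ there is $\gamma(\varepsilon)\in(0,1]$ such that for every $\mathcal A$, a.s., for all large $n$,
$$N_n\Big(\bigcup_kA_k\Big)\ge\varepsilon n\quad\Longrightarrow\quad K_n(\mathcal A)\ge\gamma(\varepsilon)\,n. \tag{1}$$

Hanneke's condition, that a.s. only $o(n)$ cells of each $\mathcal A$ are visited, implies (1) with $\gamma(\varepsilon)=\min\{1,\varepsilon/2\}$. The number of visited cells is at most
$$l+N_n\Big(\bigcup_{k>l}A_k\Big) \tag{2}$$
for every $l$. Hence, by Birkhoff's theorem, every stationary process satisfies both conditions, without ergodicity or mixing.

### B. Persistent Visits

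Let $V(A)\doteq\{N_\infty(A)=\infty\}$. We say that $A$ is visited *persistently* if, however it is cut into countably many pieces, some piece is visited infinitely often. The next result makes this precise.

**Proposition 1.** *Among the events $\bigcup_kV(A_k)$, where $\{A_k\}$ is a countable cover of $A$, there is an a.s. smallest one, denoted by $V^*(A)$. It is attained by a partition of $A$. Moreover:*

1. *$V^*(\bigcup_kA_k)\subseteq\bigcup_kV^*(A_k)$ a.s., for any sequence of sets.*
2. *For every $A$ and $\eta>0$ there is $\zeta>0$ such that $\mu(F)\le\zeta$ implies $\mathbb P\big(V^*(A)\setminus V(A\setminus F)\big)\le\eta$.*

**Definition 2.** The process $X$ has the *pigeonhole property* if $V(\bigcup_kA_k)=\bigcup_kV(A_k)$ a.s. for every sequence of sets. It is *recurrent* if $\{N_\infty(A)>0\}=V(A)$ a.s. for every $A$.

Clearly $V^*(A)\subseteq V(A)\subseteq\{N_\infty(A)>0\}$. The pigeonhole property says that the first inclusion is an a.s. equality for every $A$. Recurrence says that both are.

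## III. Selection Rules

Our statistics are sums of residuals selected by the inputs. Residual sums over sets are classical in model checking [12], and so are countable families of selection rules in calibration theory [13].

Let $\xi=(\xi_i)$ be a sequence of residuals. For each *budget* $s\in\mathbb N$, a rule $r$ specifies a stopping time $T_{r,s}\in\{s,s+1,\dots,\infty\}$ of the inputs. If this time is finite, the rule returns a sum $S_{r,s}(\xi)$ computed from the data up to $T_{r,s}$.

### A. Cell and Pair Rules

The *cell rule* of $B\in\mathcal B$ stops at the $s$-th visit to $B$ and returns the sum of the residuals at these visits.

The *pair rule* matches the first occurrence of each input value with its second, the third with its fourth, and so on. It stops when $s$ pairs have been formed and returns the sum of $\xi_i\xi_{i'}/2$ over these pairs.

### B. Thinning Rules

A set $B\in\mathcal B$ may approximate $\{\Delta>0\}$ well, while most visits to $B$ fall into the small set on which the approximation fails. Thinning limits the weight that any small set can receive.

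The *thinning rule* of $(B,C)\in\mathcal B\times\mathbb N$ with budget $s$ starts from $W_0=0$ and $\ell_0\equiv0$. At time $i$ it offers the weight
$$o_i\doteq\mathbb I(X_i\in B)\min\{1,s-W_{i-1}\}.$$
Let $h_i:\mathbb X\to[0,\infty)$ be a density of the measure $A\mapsto\mathbb E[o_i\mathbb I(X_i\in A)]$ with respect to $\mu$. With the convention $0/0=1$, put
$$\ell_i\doteq\min\{Cs,\,h_1+\dots+h_i\},\qquad w_i\doteq o_i\,\frac{\ell_i(X_i)-\ell_{i-1}(X_i)}{h_i(X_i)},\qquad W_i\doteq W_{i-1}+w_i .$$
The rule stops when $W_i=s$ and returns $\sum_iw_i\xi_i$. The weight $w_i\in[0,1]$ depends only on $X_1,\dots,X_i$ and the input law.

**Proposition 2.** *For this rule,*
$$\mathbb E\sum_iw_i\,\mathbb I(X_i\in A)\le Cs\,\mu(A)\qquad\text{for all }A. \tag{3}$$
*There is also a deterministic set $F$ with $\mu(F)\le1/C$ such that $T_{r,s}<\infty$ on $V(B\setminus F)$.*

Inequality (3) is a version of Stone's condition on local averaging weights [14]. In a related result, Tsirelson [15, Lemma 3.7] used duality to select a uniformly distributed point from a random countable set that meets every set of positive measure. Our construction is sequential and follows the familiar greedy argument for maximal flows.

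## IV. Distribution-Free Hypothesis Tests

### A. Resampling Framework

We use the resampling scheme of [2], [3]. Fix integers $1\le q<m$. Let $U_{i,j}$, for $i\ge1$ and $1\le j<m$, be uniform on $(-1,1)$, and let $\pi$ be a uniform permutation of $\{0,\dots,m-1\}$. These variables are independent of each other and of the data, and they are kept as $n$ grows. Set
$$Y_{i,0}\doteq Y_i,\qquad Y_{i,j}\doteq2\,\mathbb I\big(U_{i,j}\le f(X_i)\big)-1\quad(j\ge1),\qquad \xi^{(j)}_i\doteq Y_{i,j}-f(X_i).$$

The *cell–pair test* (CPT) uses all cell rules and the pair rule. The *thinning test* (TT) also uses all thinning rules. In either case we number the rules by distinct positive integers $r$ and define the reference variables
$$Z_{n,j}\doteq\max\Big\{\frac{S_{r,s}(\xi^{(j)})^2}{2s}-2\ln(rs)\;:\;r\le n,\ T_{r,s}\le n\Big\},$$
where $\max\emptyset=-\infty$. The maximum has at most $n^2$ terms. The rank is
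$$\mathcal R_n\doteq1+\sum_{j=1}^{m-1}\mathbb I(Z_{n,j}\prec_\pi Z_{n,0}),$$
where $\prec_\pi$ is the usual order with ties broken by $\pi$. We accept $f$ if and only if $\mathcal R_n\le q$.

Conditional probabilities given $X$ refer to the product distribution in A2, so they are defined for every input sequence. On $\{T_{r,s}<\infty\}$ let $M_{r,s}\doteq\mathbb E[S_{r,s}(\xi^{(0)})\mid X]$.

**Theorem 1.** *The following statements hold for both tests and every input sequence. If $\Delta(X_i)=0$ for all $i\le n$, then*
$$\mathbb P(\mathcal R_n\le q\mid X)=q/m. \tag{4}$$
*For any $f_*$, if $r\le n$ and $T_{r,s}\le n$, then*
$$\mathbb P\big(\mathcal R_{n'}\le q\text{ for some }n'\ge n\mid X\big)\le6m\,(rs)^2\exp\Big(-\frac{M_{r,s}^2}{8s}\Big). \tag{5}$$

In particular, the level of TT remains exact if its weights are computed from a wrong input law.

We compare CPT and TT with all *valid tests*. A valid test of $f$ is a sequence of measurable rejection probabilities $\varphi_n:(\mathbb X\times\mathbb Y)^n\to[0,1]$ whose type I error is at most some $\alpha<1$ for every $n$ and every fixed input sequence. This is equivalent to having level $\alpha$ under every input law. The test may be designed for a particular law. We write
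$$\beta_n\doteq1-\mathbb E[\varphi_n\mid X]$$
for its conditional acceptance probability under $f_*$.

Let $E$ be an event determined by $X$. A test is *consistent on $E$* if $\beta_n\to0$ a.s. on $E$. A rank test is *strongly consistent on $E$* if
$$\mathbb P\Big(E\cap\bigcap_{N=1}^\infty\bigcup_{n\ge N}\{\mathcal R_n\le q\}\Big)=0.$$
Strong consistency implies consistency, by dominated convergence.

### B. Exponential Consistency without Knowing the Input Law

We measure the error of the candidate by $d_n\doteq\frac1n\sum_{i\le n}|\Delta(X_i)|$.

**Definition 3.** A test of $f$ is *exponentially consistent* for $X$ if for every $\varepsilon\in(0,2]$ there is $c(\varepsilon)>0$ such that for every $f_*$, a.s., for all large $n$,
$$d_n\ge\varepsilon\quad\Longrightarrow\quad\beta_n\le e^{-c(\varepsilon)n}.$$

The exponent may depend on the input law, but not on $f_*$. The time from which the bound holds may depend on $f_*$ and on the input sequence.

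**Theorem 2.** *For every input process the following are equivalent.*

1. *The collision condition holds.*
2. *CPT is exponentially consistent for every candidate.*
3. *Some valid test of $f=0$, possibly designed for the law of $X$, is exponentially consistent.*

*In this case CPT attains $c(\varepsilon)=2^{-22}\gamma(\varepsilon/16)^2\varepsilon^4$, and it is strongly consistent on $\{\limsup_nd_n>0\}$ for all $f$ and $f_*$.*

For an i.i.d. sample and a false candidate, $d_n\to\mathbb E|\Delta(X_1)|>0$ a.s. Thus CPT has both guarantees of [2, Theorems 3 and 4] on every separable metric space, with no assumption on kernels, ties or estimators. The next remark shows that an argument based on those estimator assumptions cannot reach the full class of processes.

**Remark 1.** Conditions B1 and C1 of [2] each yield an estimator $\widehat f_n$, which we may clip to $[-1,1]$, such that
$$\frac1n\sum_{i\le n}\big(\widehat f_n(X_i)-f_*(X_i)\big)^2\to0\quad\text{a.s.} \tag{6}$$
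If (6) holds for every $f_*$, then the collision condition holds. Indeed, let $f_*=\pm1/2$ on the cells of $\mathcal A$, with independent fair signs, and $f_*=0$ elsewhere. At an input that is alone in its cell, the posterior variance of $f_*$ is $3/16$. By (6), Fubini's theorem and bounded convergence, there are a.s. only $o(n)$ such inputs. Hence $2K_n(\mathcal A)\ge N_n(\bigcup_kA_k)-o(n)$.

The converse fails for the inputs $1,1,2,2,3,3,\dots$. Here $2K_n(\mathcal A)\ge N_n(\bigcup_kA_k)-1$, so (1) holds. With independent signs on the integers, the two labels of a value disagree with probability $3/8$, and then the posterior variance is $1/4$. So no estimator satisfies (6) for every $f_*$. Hanneke's condition fails for these inputs as well.

### C. Strong Consistency for Every Input Process

We now allow the candidate to be wrong at a vanishing fraction of the inputs, and we impose no condition on the process.

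**Theorem 3.** *Let the input process and the candidate $f$ be arbitrary.*

1. *For every $f_*$, TT is strongly consistent on $V^*(\{f_*\ne f\})$.*
2. *For every $A$ there is an $f_*$ with $\{f_*\ne f\}=A$ such that every valid test has $\inf_n\beta_n>0$ a.s. outside $V^*(A)$.*
3. *Suppose that the inputs are a.s. pairwise distinct. Let $a$ be measurable with $0\le a\le1-|f|$, and let $E$ be an input event disjoint from $V^*(\{a>0\})$. For every valid test of level $\alpha$ and every $\eta>0$, there is an $f_*$ with $|f_*-f|=a$ and*
$$\limsup_n\mathbb E[\beta_n\mathbb I_E]\ge(1-\alpha)\,\mathbb P(E)-\eta .$$

Part 2 shows that the event in Part 1 cannot be enlarged. Part 3 shows that, for distinct inputs, this remains true even when the errors are large and their magnitude is known. Parts 1 and 2, with the observation after Definition 2, give the following characterization.

**Corollary 1.** *Fix a candidate $f$.*

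1. *There is a valid test that, for every $f_*$, is consistent on $\{\Delta(X_i)\ne0\text{ for infinitely many }i\}$ if and only if $X$ has the pigeonhole property.*
2. *There is a valid test that, for every $f_*$, is consistent on $\{\Delta(X_i)\ne0\text{ for some }i\}$ if and only if $X$ is recurrent.*

*In both cases TT is such a test, and it is strongly consistent on the stated event.*

Unlike Theorem 2, these guarantees cannot be attained by one test for all input laws. The obstruction already appears for independent inputs, where it has a sharp boundary.

**Theorem 4.** *Let $1\le L_1\le L_2\le\cdots$. Let $\mathcal Q$ be the family of independent input processes on $[0,1)$ in which $X_i$ has a density $g_i$ with $1/2\le g_i\le L_i$. All these processes are recurrent.*

1. *If $\sup_iL_i<\infty$, then CPT is strongly consistent for every process in $\mathcal Q$ whenever $\int|\Delta|\,dx>0$.*
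2. *If $L_i\to\infty$, then for every valid level $\alpha$ test of $f=0$ and every $\eta>0$, there are a process in $\mathcal Q$ and an $f_*$ with values in $\{-1,1\}$ such that $\liminf_n\mathbb E\varphi_n\le\alpha+\eta$.*

The propositions and theorems are proved in the appendix.

## V. Examples

*Independent and identically distributed inputs.* For a false candidate there is $B\in\mathcal B$ with $\delta\doteq|\mathbb E[\Delta(X_1)\mathbb I(X_1\in B)]|>0$. By Hoeffding's inequality, $|\sum_{i\le n}\Delta(X_i)\mathbb I(X_i\in B)|\ge n\delta/2$ except with probability at most $e^{-n\delta^2/32}$. If $r$ is the index of the cell rule of $B$, then (5) gives the non-asymptotic bound
$$\mathbb P(\mathcal R_{n'}\le q\text{ for some }n'\ge n)\le7m(rn)^2e^{-n\delta^2/32},\qquad n\ge r.$$

*Harris recurrent chains.* Let $X$ be a Harris recurrent Markov chain, possibly null recurrent, with invariant measure $\kappa$. Every set of positive $\kappa$-measure is a.s. visited infinitely often, hence persistently. So TT is strongly consistent whenever $\kappa(\Delta\ne0)>0$.

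If $\mathbb X$ is covered by sets in $\mathcal B$ of finite $\kappa$-measure, then CPT has this property too. Indeed, some such $B$ has $\int_B\Delta\,d\kappa\ne0$. The ratio ergodic theorem [16, Theorem 17.3.2] states that $\sum_{i\le n}g(X_i)/\sum_{i\le n}h(X_i)\to\int g\,d\kappa/\int h\,d\kappa$ a.s., for $g,h\in L_1(\kappa)$ with $\int h\,d\kappa\ne0$. Hence $M_{r,s}/s$ has a nonzero limit for the cell rule of $B$, and (5) applies. This covers Gaussian random walks in $\mathbb R$ and $\mathbb R^2$, with $\mathcal B$ generated by rational boxes.

*Convergent inputs.* Let $X_i=\vartheta+2^{-i}$, with $\vartheta$ uniform on $(0,1)$. Continuity of translations in $L_1$ gives $\{\vartheta\in A\}\subseteq V(A)$ a.s. for every $A$, hence $\{\vartheta\in A\}\subseteq V^*(A)$ a.s. Conversely, $A$ is the union of a null set and countably many compact sets, and a compact set visited infinitely often contains $\vartheta$. Thus $V^*(A)=\{\vartheta\in A\}$ a.s. So TT eventually rejects whenever $f(\vartheta)\ne f_*(\vartheta)$, although $\vartheta$ is never an input and the functions are only measurable.

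## VI. Conclusions

We have presented two rank tests with exact type I error probabilities under arbitrary exogenous inputs. The first is exponentially consistent precisely under the collision condition, and knowing the input law does not enlarge this class of processes. The second detects every error on a persistently visited set. This cannot be improved, and in general it requires information on the input law. We have not optimized the constants in the exponents, and we have not treated inputs that depend on past outputs.

## Appendix

### A. Proof of Proposition 1

Intersecting a cover with $A$ and making it disjoint can only shrink $\bigcup_kV(A_k)$. It therefore suffices to consider partitions of $A$. Let $v$ be the infimum of the probabilities of their events, and choose partitions $\{A_{j,l}\}_l$ whose events have probabilities tending to $v$ as $j\to\infty$.

Let $F_{j,k}$ be a finite union of cells of the $j$-th partition with $\mu(A\setminus F_{j,k})\le2^{-j-k}$, and put $F_k\doteq\bigcap_{j\ge1}F_{j,k}$. Then $\mu(A\setminus F_k)\le2^{-k}$, so the sets $F_k$ and one null set cover $A$. Since $V$ preserves finite unions, $V(F_k)\subseteq\bigcup_lV(A_{j,l})$ for all $j$ and $k$. The partition derived from this cover therefore attains $v$.

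Its common refinement with any other partition has an event that is contained in both events and has probability at least $v$. Hence the minimizing event is a.s. contained in the other one.

For Property 1, note that the minimizing partitions of the sets $A_k$ together cover $\bigcup_kA_k$.

If Property 2 fails, there are sets $D_j$ with $\mu(D_j)\le2^{-j}$ and $\mathbb P(V^*(A)\setminus V(A\setminus D_j))>\eta$. The sets $G_k\doteq A\setminus\bigcup_{j\ge k}D_j$ increase and cover $A$ up to a null set. Hence $\mathbb P(V^*(A)\setminus V(G_k))\to0$. This is a contradiction, as $G_k\subseteq A\setminus D_k$. ∎

### B. Proof of Proposition 2

The definition of $h_i$ gives $\mathbb E[w_i\mathbb I(X_i\in A)]=\int_A(\ell_i-\ell_{i-1})\,d\mu$. Summing over $i$, the left side of (3) equals $\int_A\ell_\infty\,d\mu$, where $\ell_\infty\doteq\lim_i\ell_i\le Cs$. This proves (3).

Let $F\doteq\{\sum_ih_i>Cs\}$. Then
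$$Cs\,\mu(F)\le\int\ell_\infty\,d\mu=\mathbb E\sum_iw_i\le s.$$
Outside $F$ we have $\ell_i-\ell_{i-1}=h_i$ for all $i$. So at each visit to $B\setminus F$ we have $w_i=o_i$, that is, $W_i=\min\{s,W_{i-1}+1\}$. The rule stops after at most $s$ such visits. ∎

### C. Proof of Theorem 1

If $\Delta(X_i)=0$ for $i\le n$, then $Z_{n,0},\dots,Z_{n,m-1}$ are i.i.d. given $X$. The pairs $(Z_{n,j},\pi(j))$ are distinct and conditionally exchangeable, so $\mathcal R_n$ is conditionally uniform on $\{1,\dots,m\}$. This is the argument of [3], and it proves (4).

Given $X$, each $S_{r,s}(\xi^{(j)})$ is a sum of independent terms, and the squared lengths of their ranges add up to at most $4s$. For cell rules this is clear. For thinning rules it follows from $\sum_iw_i^2\le s$. For a pair at $x$, the product of the residuals lies between $f(x)^2-1$ and $(1+|f(x)|)^2$, so half of it has a range of length at most $2$. Hoeffding's inequality [17] thus gives, for each of these sums $S$,
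$$\mathbb P\big(|S-\mathbb E[S\mid X]|\ge z\mid X\big)\le2e^{-z^2/(2s)},\qquad z\ge0. \tag{7}$$

For $j\ge1$ the conditional means vanish. A union bound yields
$$\mathbb P\Big(\sup_nZ_{n,j}>t\,\Big|\,X\Big)\le2e^{-t}\sum_{r,s\ge1}(rs)^{-2}\le6e^{-t}$$
for $t\ge0$, and the bound is trivial for $t<0$.

Take $t=M_{r,s}^2/(8s)-2\ln(rs)$. By (7), $|S_{r,s}(\xi^{(0)})|>|M_{r,s}|/2$ except with conditional probability at most $2e^{-t}$. In that case $Z_{n',0}>t$ for all $n'\ge n$. Hence $\mathcal R_{n'}=m$ for all $n'\ge n$, except with conditional probability at most $6me^{-t}$. This is (5). ∎

### D. Proof of Theorem 2

Let $J_n(H)$ be the number of $i\le n$ with $X_i\in H\cap\{X_1,\dots,X_{i-1}\}$. We first show that frequent visits to shrinking sets force exact repetitions. The separate treatment of repeated inputs, and the construction of a partition from shrinking sets, adapt ideas of [11].

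**Lemma 1.** *Assume the collision condition. Let $H_1\supseteq H_2\supseteq\cdots$ satisfy $\mu(H_k)\to0$, let $k(n)\to\infty$, and let $\gamma=\gamma(\varepsilon)$. Then a.s., for all large $n$,*
$$N_n(H_{k(n)})\ge\varepsilon n\quad\Longrightarrow\quad J_n(H_1)\ge\gamma n/2 .$$

*Proof.* For $k\ge l$ define
$$G^l_{n,k}\doteq\big\{N_n(H_k)\ge\varepsilon n,\ \ J_n(H_1)<\gamma n/2,\ \ N_n(H_l\setminus H_k)<\gamma n/2\big\}.$$
Let $E_l$ be the event that, for every $k\ge l$, $G^l_{n,k}$ occurs for infinitely many $n$.

Consider an input sequence on which the implication fails infinitely often. By a diagonal argument, there is a subsequence of these times along which $N_n(H_k)/n\to\phi_k$ for every $k$. The limits are nonnegative and nonincreasing in $k$. So some $l$ satisfies $\phi_l-\phi_k<\gamma/2$ for all $k\ge l$, and the input sequence belongs to $E_l$. It remains to prove $\mathbb P(E_l)=0$ for each $l$.

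Set $k_1=l$ and $n_0=0$. Given $k_j$ and $n_{j-1}$, choose successively $n_j>n_{j-1}$, $k_{j+1}>k_j$ and a finite partition $\mathcal P_j$ of $\mathbb X$, so that each of the following events has probability at most $2^{-j}$:

- $E_l$ occurs, but $G^l_{n,k_j}$ occurs for no $n\in(n_{j-1},n_j]$;
- $H_{k_{j+1}}$ is visited by time $n_j$;
- two different values among $X_1,\dots,X_{n_j}$ share a cell of $\mathcal P_j$.

These choices are possible by the definition of $E_l$, by $\mu(H_k)\to0$, and by A1, respectively. Let $\mathcal A$ consist of the disjoint sets $(H_{k_j}\setminus H_{k_{j+1}})\cap D$, where $j\ge1$ and $D\in\mathcal P_j$. We call $j$ the level of such a cell.

By the Borel–Cantelli lemma, a.s. none of the three events occurs for large $j$. On $E_l$, for such a $j$, take $n\in(n_{j-1},n_j]$ for which $G^l_{n,k_j}$ occurs. At time $n$ the cells of higher level are empty, so the cells of level $j$ contain at least $\varepsilon n$ inputs. Each cell of level $j$ contains at most one distinct value, and the cells of lower level lie in $H_l\setminus H_{k_j}$. Therefore
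$$K_n(\mathcal A)\le J_n(H_1)+N_n(H_l\setminus H_{k_j})<\gamma n .$$
Thus (1) fails infinitely often a.s. on $E_l$, which forces $\mathbb P(E_l)=0$. ∎

**1 ⇒ 2.** Fix $f$, $f_*$ and $\varepsilon\in(0,2]$. Put $\gamma=\gamma(\varepsilon/16)$ and $A=\{\Delta\ge0\}$. Choose $B_k\in\mathcal B$ with $\mu(A\triangle B_k)\le2^{-k}$, and let
$$H_k\doteq\{|\Delta|>\varepsilon/8\}\cap\bigcup_{j\ge k}(A\triangle B_j).$$
These sets decrease and $\mu(H_k)\to0$. Let $k(n)\to\infty$ so slowly that, for large $n$, the cell rules of $B=B_{k(n)}$ and of its complement have indices at most $n$. Consider a large $n$ with $d_n\ge\varepsilon$.

Suppose first that $N_n(H_{k(n)})<\varepsilon n/16$. With all sums taken over $i\le n$,
$$\sum_{X_i\in B}\Delta(X_i)-\sum_{X_i\notin B}\Delta(X_i)=nd_n-2\sum_{X_i\in A\triangle B}|\Delta(X_i)|\ge\varepsilon n-\frac{\varepsilon n}4-4N_n(H_{k(n)})\ge\frac{\varepsilon n}2 .$$
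So one of the two cell rules, with budget equal to its number of visits by time $n$, has $|M_{r,s}|\ge\varepsilon n/4$.

Otherwise Lemma 1, applied with $\varepsilon/16$, gives $J_n(H_1)\ge\gamma n/2$. A value occurring $t\ge1$ times yields $\lfloor t/2\rfloor\ge(t-1)/2$ pairs, so at least $\gamma n/4$ pairs lie in $H_1$. A pair at $x$ has conditional mean $\Delta(x)^2/2\ge0$, which exceeds $\varepsilon^2/128$ on $H_1$. Hence the pair rule, with budget equal to the number of pairs formed by time $n$, has $M_{r,s}\ge\gamma\varepsilon^2n/512$.

In both cases there are $r,s\le n$ with $T_{r,s}\le n$ and $|M_{r,s}|\ge2^{-9}\gamma\varepsilon^2n$. By (5),
$$\mathbb P(\mathcal R_{n'}\le q\text{ for some }n'\ge n\mid X)\le6mn^4\exp\big(-2^{-21}\gamma^2\varepsilon^4n\big).$$
This gives the stated exponent. On $\{\limsup_nd_n>\varepsilon\}$ the bound a.s. holds for infinitely many $n$, so infinitely many acceptances have conditional probability zero. Taking the union over rational $\varepsilon$ proves strong consistency.

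**2 ⇒ 3.** CPT is valid by (4).

**3 ⇒ 1.** We use a mixture over random signs, a standard device for testing lower bounds [18]. Fix $\varepsilon\in(0,1]$ and put $c=c(\varepsilon/2)$; for $\varepsilon>1$, (1) is vacuous. Given $\mathcal A$, let $f_\sigma\doteq\frac12\sum_k\sigma_k\mathbb I_{A_k}$, where the $\sigma_k$ are fair signs, independent of each other and of $X$. Then $d_n=N_n(\bigcup_kA_k)/(2n)$ for every $\sigma$.

Fix the inputs and $n$, and write $K_n=K_n(\mathcal A)$. At most $2K_n$ of the first $n$ inputs share their cell with another one. Let $\widetilde\beta_n(\sigma)$ be the acceptance probability under $f_\sigma$ after the labels of these inputs are replaced by independent fair signs. Each label value has probability at least $1/4$ under $f_\sigma$, so
$$\beta_n(\sigma)\ge4^{-K_n}\widetilde\beta_n(\sigma).$$
After averaging over $\sigma$, all labels of the modified sample are independent and fair. Validity gives $\mathbb E_\sigma\widetilde\beta_n\ge1-\alpha$. With $b\doteq(1-\alpha)/2$ we get $\mathbb P_\sigma(\widetilde\beta_n\ge b)\ge b$, and hence
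$$\mathbb P_\sigma\big(\beta_n(\sigma)\ge b\,4^{-K_n}\big)\ge b. \tag{8}$$

By exponential consistency, Fubini's theorem and bounded convergence, almost every input sequence satisfies
$$\mathbb I(d_n\ge\varepsilon/2)\;\mathbb P_\sigma\big(\beta_n(\sigma)>e^{-cn}\big)\to0 .$$
Together with (8), this gives $b\,4^{-K_n}\le e^{-cn}$ for all large $n$ with $N_n(\bigcup_kA_k)\ge\varepsilon n$. Since $\ln4<2$, condition (1) holds with $\gamma(\varepsilon)=\min\{1,c/2\}$. ∎

### E. Proof of Theorem 3

**Part 1.** By Property 1 of Proposition 1, it suffices to prove strong consistency on $V^*(A)$ for $A=\{\Delta>\delta\}$ and $A=\{\Delta<-\delta\}$, with rational $\delta\in(0,1)$. The two cases are symmetric, so we treat the first.

Fix $\eta>0$ and take $\zeta$ from Property 2. Choose an integer $C\ge2/\zeta$, and then $B\in\mathcal B$ with
$$\mu(A\triangle B)\le\min\{\zeta/2,\ \eta\delta/(6C)\}.$$
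Let $r$ be the index of the thinning rule of $(B,C)$. Fix a budget $s$, and let $F$ be the set from Proposition 2. The set $F'\doteq F\cup(A\setminus B)$ satisfies $\mu(F')\le\zeta$ and $A\setminus F'\subseteq B\setminus F$. Consequently,
$$\mathbb P\big(V^*(A)\cap\{T_{r,s}=\infty\}\big)\le\eta .$$

Let $D\doteq\sum_iw_i\mathbb I(X_i\in B\setminus A)$. By (3) and Markov's inequality, $\mathbb P(D>\delta s/6)\le\eta$. If $T_{r,s}<\infty$ and $D\le\delta s/6$, then
$$M_{r,s}=\sum_iw_i\Delta(X_i)\ge\delta(s-D)-2D\ge\delta s/2 .$$
Thus the event $G_s\doteq\{T_{r,s}<\infty,\ M_{r,s}\ge\delta s/2\}$ satisfies $\mathbb P(V^*(A)\setminus G_s)\le2\eta$ for every $s$, with the same rule $r$. By Fatou's lemma,
$$\mathbb P\Big(V^*(A)\setminus\limsup_sG_s\Big)\le2\eta .$$

On $G_s$, apply (5) with $n=\max\{r,T_{r,s}\}$. The conditional probability of infinitely many acceptances is at most $6m(rs)^2e^{-\delta^2s/32}$, so it is zero on $\limsup_sG_s$. Since $\eta$ was arbitrary, Part 1 follows.

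**Part 2.** Let $\{A_k\}_{k\ge1}$ be a partition attaining $V^*(A)$. Choose $t_k\ge1$ with $\mathbb P(t_k<N_\infty(A_k)<\infty)\le2^{-k}$, and put
$$a\doteq\sum_k\frac{2^{-k}}{t_k}\,\mathbb I_{A_k},\qquad f_*\doteq(1-a)f-a\operatorname{sign}(f),$$
where $\operatorname{sign}(0)=1$. Then $\{f_*\ne f\}=A$ and $a\le1/2$.

Outside $V^*(A)$ every $N_\infty(A_k)$ is finite. By the Borel–Cantelli lemma, a.s. on this event $N_\infty(A_k)\le t_k$ for all large $k$, and so $\sum_ia(X_i)<\infty$. Each label value at $x$ is at least $1-a(x)$ times as likely under $f_*$ as under $f$. Hence, a.s. outside $V^*(A)$,
$$\inf_n\beta_n\ge(1-\alpha)\prod_{i\ge1}\big(1-a(X_i)\big)>0 .$$

**Part 3.** Let $\{A_k\}_{k\ge1}$ be a partition attaining $V^*(\{a>0\})$. Since the inputs are distinct, A1 lets us split each $A_k$ into finitely many cells such that
$$\mathbb P\big(N_\infty(A_k)<\infty\text{ and two inputs share a cell of }A_k\big)\le\eta2^{-k}.$$
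So there is an input event $E'\subseteq E$ with $\mathbb P(E')\ge\mathbb P(E)-\eta$ on which every cell contains at most one input.

Let $\sigma(x)$ be constant on each cell, with independent fair signs, and let $f_\sigma\doteq f+\sigma a$. On $E'$, averaging over $\sigma$ gives the labels exactly their conditional distribution under $f$. Hence $\mathbb E_\sigma\beta_n\ge1-\alpha$ on $E'$. The reverse Fatou lemma yields
$$\mathbb E_\sigma\limsup_n\mathbb E[\beta_n\mathbb I_E\mid\sigma]\ge(1-\alpha)\,\mathbb P(E)-\eta ,$$
so some $\sigma$ has the required property. ∎

### F. Proof of Theorem 4

A Lebesgue null set is a.s. never visited. Since $g_i\ge1/2$, any other set is a.s. visited infinitely often, by the second Borel–Cantelli lemma. So the processes are recurrent.

**Part 1.** Let $L=\sup_iL_i$. The strong law for bounded independent variables gives, a.s.,
$$\limsup_n\frac{N_n(A)}n\le L\int_Adx\qquad\text{and}\qquad\liminf_nd_n\ge\frac12\int|\Delta|\,dx .$$
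The first bound and (2) imply the collision condition, so Theorem 2 applies.

**Part 2.** We may assume $\eta<1$. Choose $0=n_0<n_1<\cdots$ with $L_i\ge2^k$ for $i>n_k$, and integers $Q_k\ge2^kn_k^2/\eta$ for $k\ge1$. Expand $x\in[0,1)$ in the mixed radix system with bases $2,Q_1,4,Q_2,8,Q_3,\dots$, and denote its digits by $u_1(x),v_1(x),u_2(x),v_2(x),\dots$. Under Lebesgue measure the digits are independent and uniform.

Let $\theta=(\theta_{k,v})$, for $k\ge1$ and $0\le v<Q_k$, have independent entries, with $\theta_{k,v}$ uniform on $\{0,\dots,2^k-1\}$. Put
$$\chi_k(x)\doteq\mathbb I\big(u_k(x)=\theta_{k,v_k(x)}\big),\qquad f_\theta(x)\doteq(-1)^{\sum_k\chi_k(x)},$$
with $f_\theta(x)=1$ if the sum is infinite. For $n_{k-1}<i\le n_k$ let
$$g_i\doteq\frac12\cdot\frac{\chi_k}{2^{-k}}+\frac12\cdot\frac{1-\chi_k}{1-2^{-k}} .$$
For every $\theta$ we have $\int\chi_k\,dx=2^{-k}$. So $g_i$ is a density with $1/2\le g_i\le2^{k-1}\le L_i$.

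Let $P_0$ be the law of i.i.d. uniform inputs with independent fair labels. Averaged over $\theta$, the first $n$ observations have the $P_0$-density
$$p_n=\mathbb E_\theta\prod_{i\le n}g_i(x_i)\big(1+y_if_\theta(x_i)\big).$$
Let $G_n$ be the set on which, for every $k$, the digits $v_k(x_i)$ with $i\le\min\{n,n_k\}$ are distinct. Then $P_0(G_n^c)\le\sum_kn_k^2/Q_k\le\eta$.

We claim that $p_n=1$ on $G_n$. Fix a point of $G_n$, and let $n_{k-1}<n\le n_k$. The entry $\theta_{k,v_k(x_n)}$ does not occur in the factors with $i<n$. For almost every $\theta$ the sum $\sum_{l\ne k}\chi_l(x_n)$ is finite, since its expectation is finite. Let $\tau$ be $-1$ raised to this sum; it does not depend on that entry either. Averaging the last factor over this single entry gives
$$\tfrac12(1-y_n\tau)+\tfrac12(1+y_n\tau)=1 .$$
Thus $p_n=p_{n-1}$ at this point. Its first $n-1$ coordinates lie in $G_{n-1}$, so the claim follows by induction.

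The mixture therefore agrees with $P_0$ on $G_n$ and gives mass at most $\eta$ to $G_n^c$. The test has level $\alpha$ under $P_0$, so $\mathbb E_\theta\,\mathbb E[\varphi_n\mid\theta]\le\alpha+\eta$ for every $n$. By Fatou's lemma, some $\theta$ satisfies $\liminf_n\mathbb E[\varphi_n\mid\theta]\le\alpha+\eta$. ∎
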